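# A Sharp Péclet Threshold for Simplified Targeted-Norm Expansions With Stable Modes

Claude

*Autonomous unpublished manuscript*

We analyze the simplified targeted-norm (STN) method of Chacón Rebollo, Gómez Mármol and Sánchez Muñoz for parametric non-symmetric elliptic problems, with a parameter-independent target norm. Suppose that the symmetric part of the bilinear form is the target inner product and that the skew-symmetric part has norm at most $P$. For $P<1$, we prove that every infinite STN expansion made of linearly stable modes converges to the solution, with error bounds independent of the dimension. The threshold is sharp: at $P=1$, a one-dimensional convection–diffusion problem has such an expansion with a wrong limit. For values of $P$ arbitrarily close to 1 from above, we construct problems in which every power iteration converges from any initial vector outside a hyperplane, and the limit of the expansion is still wrong. For arbitrarily small $P>0$, we show that modes need not exist, and that STN can converge only root-exponentially when the optimal expansion converges exponentially.

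**Keywords: low-rank tensor approximations, non-symmetric problems, targeted norm, power iteration, lower bounds**

## 1 INTRODUCTION

This study concerns the reliability of rank-one expansions of the solution of a parametric non-symmetric elliptic problem. In practice, a term of such an expansion is accepted when an inner iteration has converged, and the expansion is stopped when its terms become small. We ask when these two tests guarantee a small error.

For symmetric problems, the proper generalized decomposition (PGD) minimizes an energy at each step. Its convergence is proved in [2] for the Laplace equation, in [3] for abstract elliptic problems, and in [4] for parametric problems with terms of any fixed rank.

Non-symmetric problems are reviewed in [5]. Example 2.1 of that study shows that the Galerkin PGD equations may have no nonzero solution, however small the skew-symmetric part is. In [6], the residual is measured in a norm that makes it equal to the error in a prescribed norm. The resulting greedy method converges if the auxiliary problems are solved with sufficient relative accuracy.

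Our starting point is the study [1], which proposes two methods. The targeted-norm (TN) method rests on a symmetrization of the kind used in [6]. The simplified targeted-norm (STN) method keeps the TN formula for the parametric factor and computes the spatial factor from the cheaper Galerkin equation. Both use a power iteration (PI). In the tests of [1], both appear to converge spectrally, and STN needs twice as many modes as TN.

To our knowledge, the convergence of the STN expansion has been neither proved nor disproved. Theorem 4.1 of [1] requires optimal modes, and STN modes are generally not optimal. Theorem 6.1 of [1] addresses the inner iteration, but its smallness hypothesis cannot be met (Remark 1).

We consider a fixed target norm and modes that are linearly stable for the PI algorithm (**Section 2**). The key step is a lower bound for the trace of the linearized iteration (**Section 3**). Linearization is a standard way to obtain local rates for alternating methods; see [7]. Here it serves to show that a small mode cannot be stable while the error is large.

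This gives convergence and error bounds for convection–diffusion type forms with Péclet number $P<1$, and for general forms under a stronger restriction (**Section 4**). We then show that the threshold $P=1$ cannot be improved (**Section 5**). In contrast with the example of [5], the modes in our examples exist and attract the iteration, so the usual tests do not reveal the failure. Finally, we show that the spectral convergence observed in [1] is not a general property of STN, even for small $P$ (**Section 6**).

## 2 THE SIMPLIFIED TARGETED-NORM METHOD

Let $(\Gamma,\mu)$ be a $\sigma$-finite measure space, $H$ a real separable Hilbert space with inner product $(\cdot,\cdot)$, and $X=L^2_\mu(\Gamma;H)$. Given $f\in L^2_\mu(\Gamma;H')$, let $u\in X$ solve

$$a(u(\gamma),v;\gamma)=\langle f(\gamma),v\rangle\qquad\forall v\in H,\quad \mu\text{-a.e. }\gamma. \tag{1}$$

Here $a(w,v;\gamma)=(B_\gamma w,v)$ is measurable in $\gamma$, with $(B_\gamma v,v)\ge\alpha\|v\|^2$, $\alpha>0$, and $\|B_\gamma\|\le\beta$. Every $u\in X$ solves (1) for some $f$, so we specify examples through $u$.

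Dividing (1) by $\alpha$, we assume that $\alpha=1$, and we write

$$B_\gamma=I+N_\gamma,\qquad P=\sqrt{\beta^2/\alpha^2-1}.$$

Then $(N_\gamma v,v)\ge0$, and expanding $\|B_\gamma v\|^2$ gives $\|N_\gamma\|\le P$.

The problem is of *convective type* if every $N_\gamma$ is skew-symmetric. An example is $-\Delta u+b_\gamma\cdot\nabla u$ in $H^1_0$, with $\operatorname{div}b_\gamma=0$. For such problems, the best constant $\beta$ gives $P=\operatorname{ess\,sup}\|N_\gamma\|$, which is a Péclet number. We set

$$\vartheta=\begin{cases}1-P^2&\text{for problems of convective type},\\ 1-2P^2&\text{otherwise}.\end{cases}$$

Thus $\vartheta>0$ means $\beta/\alpha<\sqrt2$ in the first case and $\beta/\alpha<\sqrt{3/2}$ in the second.

To $e\in X$ we associate the operator $E:L^2_\mu(\Gamma)\to H$ given by

$$E\psi=\int_\Gamma\psi\,e\,d\mu,\qquad E^*w=(e(\cdot),w).$$

This identifies $X$ isometrically with the Hilbert–Schmidt operators. Let $\sigma_j(e)$ be the singular values of $E$, and put

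$$\varepsilon_k=\Big(\sum_{j>k}\sigma_j(u)^2\Big)^{1/2}.$$

Throughout, the target norm is the norm of $H$, as in Remark 2 and the tests of [1]. The TN expansion with optimal modes is then the singular value decomposition of $u$, and its error after $k$ modes is $\varepsilon_k$.

The STN method is implemented with the residual, but it is simpler to describe through the current error $e$. For $w\in H$ with $\psi=E^*w\neq0$, define

$$g(w)=\Big(\int_\Gamma\psi^2B_\gamma\,d\mu\Big)^{-1}\int_\Gamma\psi\,B_\gamma e\,d\mu. \tag{2}$$

If $\|w\|=1$, formulas (14), (34) and (42) of [1] show that $\psi$ and $g(w)$ are the quantities denoted there by $\varphi(w)$ and $\hat T(w)$. The PI algorithm is

$$w^{m+1}=g(w^m)/\|g(w^m)\|. \tag{3}$$

**Definition 1** A *mode* of $e$ is a unit vector $w$ such that $E^*w\ne0$ and $g(w)=\theta w$ with $\theta\ne0$. Its *multipliers* are the points of the spectrum of $\theta^{-1}\Pi g'(w)|_{w^\perp}$, where $\Pi$ is the orthogonal projection onto $w^\perp$. The mode is *stable* if this operator has spectral radius at most 1, and *attracting* if the radius is less than 1.

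Up to sign, this operator is the derivative of the map (3) on the unit sphere. Stability therefore only excludes modes at which the linearized PI algorithm amplifies some perturbation exponentially.

An *STN expansion* starts from $e_0=u$. At step $n$, it takes a mode $w_n$ of $e_{n-1}$ and sets

$$\varphi_n=(e_{n-1}(\cdot),w_n),\qquad e_n=e_{n-1}-\varphi_n\otimes w_n. \tag{4}$$

Its partial sums are $u_n=u-e_n$. Each step applies to the error an orthogonal projection of $H$ that does not depend on $\gamma$. Hence

$$\|e_n\|_X^2=\|e_{n-1}\|_X^2-\|\varphi_n\|^2,\qquad \sigma_j(e_n)\le\sigma_j(u). \tag{5}$$

**Remark 1** In the notation of [1], Theorem 6.1 there assumes that $\|\varphi^n\|\ge\varepsilon$ and that, for some $r\in(0,1)$,

$$\Delta=2\lambda k^2\Big(1+\frac{2-r}{1-r}k^2\Big)\Big(1+\frac{2-r}{1-r}\lambda k^2\bar s\Big)\bar s^2<1,$$

where $\lambda,k\ge1$ and $\bar s=\|u\|_X/\varepsilon$. For a unit vector $w$, formulas (18), (34) and (44) of [1] give

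$$|\varphi(w,\gamma)|\le\|A_\gamma u(\gamma)\|_\gamma/\|A_\gamma w\|_\gamma\le k\|u(\gamma)\|.$$

Therefore $k\bar s\ge1$ and $\Delta\ge18$, whatever the size of the data. We do not use that theorem.

## 3 A TRACE INEQUALITY FOR THE POWER ITERATION

Fix $e\in X$ and $w\in H$ with $\psi=E^*w\ne0$. We do not yet assume that $w$ is a mode. Put

$$M=\|\psi\|^{-2}\int_\Gamma\psi^2B_\gamma\,d\mu,\qquad z=\psi\otimes g(w),\qquad L=\|\psi\|^2g'(w).$$

As $M$ is an average of the $B_\gamma$, it satisfies $(Mv,v)\ge\|v\|^2$, $\|M\|\le\beta$ and $\|M-I\|\le P$. We let $B$, $N$ and $M$ act pointwise on $X$. Testing the equation that defines $g(w)$ with $g(w)$ gives

$$(B(e-z),z)_X=0,\qquad\text{and so}\qquad\|z\|_X\le\beta\|e\|_X. \tag{6}$$

Differentiating the same equation gives

$$L=FE^*,\quad\text{where }F\text{ is the operator associated with }M^{-1}B(e-2z)\in X. \tag{7}$$

Thus $L$ is of trace class, and $\operatorname{tr}L=(M^{-1}B(e-2z),e)_X$. If $P<1$, then

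$$\|F\|_{HS}^2\le\beta^2(1+2\beta)^2\|e\|_X^2\le30\|e\|_X^2. \tag{8}$$

**Lemma 1** Assume that $\vartheta>0$. Let $\kappa=2$ for problems of convective type and $\kappa=4$ otherwise. Then

$$\operatorname{tr}L+\kappa\,(e,z)_X\ge\frac\vartheta2\|e\|_X^2. \tag{9}$$

*Proof.* All norms and inner products in this proof are those of $X$. Set

$$y=(M^*)^{-1}e,\qquad d=e-y=(M^*-I)y,\qquad\eta=y-2z.$$

Then $\|d\|\le P\|y\|$, $(d,y)\ge0$ and $\|e\|^2\le(1+P^2)\|y\|^2$.

We have $e-2z=\eta+d$ and $y=\eta+2z$. By (6), $(B(e-2z),z)=-(Bz,z)$. Therefore

$$\operatorname{tr}L=(B(e-2z),y)=(B(\eta+d),\eta)-2(Bz,z).$$

We substitute $B=I+N$ and use the relations $2(e,z)=(y+d,y-\eta)$ and $2\|z\|^2=\frac12\|y-\eta\|^2$. The terms $(y,\eta)$ and $(d,\eta)$ cancel, which leaves the identity

$$\operatorname{tr}L+2(e,z)=\tfrac12\|y\|^2+\tfrac12\|\eta\|^2+(Nd,\eta)+(d,y)+(N\eta,\eta)-2(Nz,z).$$

The terms $(d,y)$ and $(N\eta,\eta)$ are nonnegative, and $|(Nd,\eta)|\le\frac12P^4\|y\|^2+\frac12\|\eta\|^2$. Since $(1-P^4)\|y\|^2\ge(1-P^2)\|e\|^2$, we obtain

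$$\operatorname{tr}L+2(e,z)\ge\tfrac12(1-P^2)\|e\|^2-2(Nz,z).$$

For problems of convective type, $(Nz,z)=0$ and (9) follows. In general, (6) gives

$$(Nz,z)=(e,z)+(Ne,z)-\|z\|^2\le(e,z)+\tfrac14P^2\|e\|^2,$$

and (9) follows again. ∎

Stability bounds each eigenvalue of $L$, but there may be infinitely many of them. To bound their sum, we apply the classical Borel–Carathéodory argument to the Fredholm determinant.

We use the following facts [8, Chapter 3]. For a trace class operator $L$, the function $\zeta\mapsto\det(I+\zeta L)$ is entire, vanishes only where $I+\zeta L$ is not invertible, and equals $1+\zeta\operatorname{tr}L+O(|\zeta|^2)$. The determinant is also continuous in the trace norm.

**Lemma 2** Let $F,E:L^2_\mu(\Gamma)\to H$ be Hilbert–Schmidt operators. Suppose that $L=FE^*$ has spectral radius at most $\rho$, where $\rho>0$. Then, for all $t>0$ and all integers $k\ge1$,

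$$\operatorname{tr}L\le t^{-1}\|F\|_{HS}^2+\sqrt{tk\rho}\,\|E\|_{HS}+t\sum_{j>k}\sigma_j(E)^2. \tag{10}$$

*Proof.* We complexify the spaces. The function $h(\zeta)=\log|\det(I+\zeta L)|$ is harmonic for $|\zeta|<1/\rho$ and vanishes at 0. For $0<R<1/\rho$, its Fourier coefficients of orders 0 and 1 on $|\zeta|=R$ give

$$R\operatorname{tr}L=\frac1\pi\int_0^{2\pi}(1+\cos\tau)\,h(Re^{i\tau})\,d\tau\le2\max_{|\zeta|=R}h(\zeta).$$

For matrices $U$ and $V$, the Cauchy–Binet formula and the Cauchy–Schwarz inequality give

$$|\det(I+UV^*)|^2\le\det(I+UU^*)\det(I+VV^*).$$

This extends to Hilbert–Schmidt operators by continuity. Taking $U=\zeta(Rt)^{-1/2}F$ and $V=(Rt)^{1/2}E$, we find

$$R\operatorname{tr}L\le\frac Rt\|F\|_{HS}^2+\sum_j\log\big(1+Rt\,\sigma_j(E)^2\big).$$

We use $\log(1+x)\le\sqrt x$ for $j\le k$ and $\log(1+x)\le x$ for $j>k$, together with $\sum_{j\le k}\sigma_j(E)\le\sqrt k\,\|E\|_{HS}$. Dividing by $R$ and letting $R\to1/\rho$ proves (10). ∎

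## 4 CONVERGENCE BELOW THE THRESHOLD

The next result needs no regularity with respect to $\gamma$ and no smallness of $f$.

**Theorem 4.1** Assume that $\vartheta>0$. Consider a finite or infinite STN expansion whose modes are stable. There is an absolute constant $C$ such that, at every step $n$ and for every $k\ge1$,

$$\|u-u_{n-1}\|_X\le\max\Big\{\frac{31\,\varepsilon_k}{\vartheta},\ \frac{Ck}{\vartheta^3}\|\varphi_n\|\Big\}, \tag{11}$$

$$\|u-u_n\|_X\le\max\Big\{\frac{31\,\varepsilon_k}{\vartheta},\ \exp\Big(-\frac{\vartheta^6n}{2C^2k^2}\Big)\|u\|_X\Big\}. \tag{12}$$

In particular, every infinite STN expansion with stable modes converges strongly to $u$ in $X$.

*Proof.* We apply Section 3 with $e=e_{n-1}$ and $w=w_n$, so that $\psi=\varphi_n$ and $g(w)=\theta w$. Let $\rho=|\theta|\,\|\psi\|^2$. By (6),

$$\rho=|(e,z)_X|=\|\varphi_n\|\,\|z\|_X\le\sqrt2\,\|\varphi_n\|\,\|e\|_X. \tag{13}$$

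The map $g$ is homogeneous of degree $-1$, so $Lw=-\theta\|\psi\|^2w$. Thus $L$ is block triangular with respect to $\operatorname{span}\{w\}\oplus w^\perp$. By stability, its spectral radius is at most $\rho$.

We combine (5), (8), (9) and (10), with $t=120/\vartheta$:

$$\frac\vartheta4\|e\|_X^2\le4\rho+\sqrt{tk\rho}\,\|e\|_X+t\,\varepsilon_k^2.$$

Suppose that $\|e\|_X>31\varepsilon_k/\vartheta$. Then $t\varepsilon_k^2\le\vartheta\|e\|_X^2/8$. Put $\xi=\rho/\|e\|_X^2$. By (13), $\xi\le\sqrt2$. Since $t\ge120$, this implies $4\xi\le\frac12\sqrt{tk\xi}$. Hence

$$\frac\vartheta8\le\frac32\sqrt{tk\xi},\qquad\text{that is,}\qquad\xi\ge\frac{\vartheta^3}{17280\,k}.$$

Together with (13), this proves (11) with $C=25000$.

If $\|e_n\|_X>31\varepsilon_k/\vartheta$, the same holds for all earlier errors. By (5) and (11), each of the first $n$ steps then multiplies the squared error by at most $1-\vartheta^6/(Ck)^2$. This proves (12). Convergence follows by letting $n\to\infty$ and then $k\to\infty$. ∎

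**Remark 2** Under these hypotheses, the convergence is geometric if $u$ has finite rank. If $\varepsilon_k$ decays exponentially, the choice $k=\lceil n^{1/3}\rceil$ gives an error $O(\exp(-cn^{1/3}))$ for some $c>0$.

**Remark 3** Formula (2) is unchanged when $B_\gamma$ is replaced by $DB_\gamma$, for a fixed isomorphism $D$. It is therefore enough that $DB_\gamma$ satisfy the hypothesis $\vartheta>0$.

For example, let $B_\gamma=I+\gamma N$ with $(Nv,v)\ge0$ and $|\gamma-\gamma_0|\le\gamma_0/10$. With $D=B_{\gamma_0}^{-1}$ we have $\|\gamma_0ND\|\le1$, so $\|DB_\gamma-I\|\le1/10$. This gives $\beta/\alpha\le11/9<\sqrt{3/2}$. The theorem thus covers the test equation of [1] on such intervals, for arbitrarily large $\gamma_0$. This argument does not cover the full interval $[2.5,50]$ used there.

In finite dimension, Lemma 1 also gives a result that does not require modes to exist. Consider the following *safeguarded* variant of STN. At each step, draw $w^0$ uniformly from the unit sphere, independently of the past. Compute $w^1,\dots,w^m$ for a fixed $m\ge1$, as far as they are defined. Use in (4) the one that maximizes $\|E^*w^j\|$, and add no term if $w^1$ is undefined.

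**Proposition 1** Assume that $\dim H<\infty$ and $\vartheta>0$. There is $c\in(0,1]$, depending on the problem, such that the safeguarded variant satisfies $\mathbb E\|e_n\|_X^2\le(1-c)^n\|u\|_X^2$.

*Proof.* All errors lie in the finite-dimensional space $Y=\{Tu:T\in\mathcal L(H)\}$. For $e\in Y$, let $J(e,w^0)=\|E^*w^1\|^2$ if $w^1$ is defined, and $J(e,w^0)=0$ otherwise. The function $J$ is continuous on the open set where $w^1$ is defined, so it is lower semicontinuous. By Fatou's lemma, its mean $\bar J(e)$ over $w^0$ is also lower semicontinuous. Moreover, $\bar J$ is homogeneous of degree 2.

Suppose that $\bar J(e)=0$ for some $e\ne0$. Then $E^*g(w)=0$ throughout the nonempty open set $\{E^*w\ne0\}$. On that set, $(e,z)_X=0$ and, by differentiation, $E^*L=0$. By (7), $L^2=0$, so $\operatorname{tr}L=0$. This contradicts Lemma 1.

By compactness, $\bar J(e)\ge c\|e\|_X^2$ on $Y$ for some $c>0$. The conclusion follows from (5). ∎

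## 5 CONVERGENCE TO A WRONG LIMIT

In this section, $(d_j)_{j\ge1}$ is any positive, strictly decreasing, square-summable sequence, and $(\chi_j)$ is orthonormal in $L^2(0,1)$. Given an orthonormal sequence $(h_j)$ in $H$, we write

$$q_n(t)=\sum_{j\ge n}d_j\chi_j(t)h_j.$$

In both examples, the terms of the expansion have norms $\|\varphi_n\|=d_n$. They can thus be as small, and decay as fast, as we wish.

### 5.1 Failure at the Threshold

Let $H=H^1_{\rm per}(0,2\pi)$, with $(w,v)=\frac1{2\pi}\int_0^{2\pi}(wv+w'v')$. Let $\Gamma=(-1,1)$ with the Lebesgue measure. Consider

$$u-u''+b(\gamma)u'=f,\qquad b(\gamma)=\begin{cases}2,&\gamma<0,\\-2,&\gamma>0.\end{cases} \tag{14}$$

The operator $B_\gamma$ multiplies $e^{ikx}$ by $1+ib(\gamma)k/(1+k^2)$. The problem is of convective type, with $P=1$.

**Theorem 5.1** For a suitable $f$, problem (14) has an infinite STN expansion with attracting modes such that $\|\varphi_n\|=d_n$ and $\|u-u_n\|_X\ge1$ for all $n$.

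*Proof.* Let $h_j$ be $\cos((j+1)x)$, normalized in $H$. Take $u(\gamma)=\cos x$ for $\gamma<0$ and $u(\gamma)=q_1(\gamma)$ for $\gamma>0$.

Suppose that $e_{n-1}$ equals $\cos x$ for $\gamma<0$ and $q_n$ for $\gamma>0$. For $w=h_n$, the function $\psi=d_n\chi_n$ is supported in $(0,1)$. There $B_\gamma$ is a fixed operator $B_+$, so $M=B_+$ and $g(h_n)=h_n$.

For $\gamma<0$, the operator $M^{-1}B_\gamma$ multiplies $e^{ix}$ by $(1+i)/(1-i)=i$. It therefore maps $\cos x$ to $-\sin x$. Formula (7) becomes

$$Lv=-(v,\cos x)\sin x-d_n^2(v,h_n)h_n+\sum_{j>n}d_j^2(v,h_j)h_j.$$

The first term is nilpotent and acts on a plane orthogonal to all the $h_j$. The multipliers are thus $0$ and $d_j^2/d_n^2$ for $j>n$, and $h_n$ is attracting.

The update (4) replaces $q_n$ by $q_{n+1}$, which completes the induction. The error on $(-1,0)$ never changes, and its norm is 1. ∎

Theorems 4.1 and 5.1 determine the threshold. Infinite STN expansions with stable modes converge to $u$ for all problems of convective type with $P\le P_0$ if and only if $P_0<1$.

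### 5.2 Failure From Generic Initial Vectors

The attraction in Theorem 5.1 is local, and another initial vector could detect the missing component. We now construct a component that no initial vector detects.

Let $r\ge2$. Let $\Gamma=S^{r-1}\times(0,1)^2$ carry the uniform probability measure, and write $\gamma=(\omega,s,t)$. Define the real symmetric $r\times r$ matrix

$$Q_\gamma=c(s)(I-\omega\omega^T)-\omega\omega^T,\qquad c(s)=\frac{r-7+16s}{r-1}.$$

Let $K_\gamma$ be the real skew-symmetric matrix of multiplication by $iQ_\gamma$ on $\mathbb C^r=\mathbb R^{2r}$. With $\Omega=(0,1)^{2r}$ and $H=H^1(\Omega)/\mathbb R$, set

$$(w,v)=\int_\Omega\nabla w\cdot\nabla v,\qquad a(w,v;\gamma)=\int_\Omega(I+K_\gamma)\nabla w\cdot\nabla v. \tag{15}$$

This problem is of convective type, with

$$P=\operatorname{ess\,sup}\|Q_\gamma\|=1+\frac{10}{r-1}.$$

**Theorem 5.2** For every $r\ge2$, there are data for problem (15) and an orthonormal sequence $(h_n)$ in $H$ with the following properties.

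1. At step $n$, the only stable modes are $\pm h_n$, and they are attracting.
2. At step $n$, the PI algorithm converges linearly to one of these modes from every $w^0$ with $(w^0,h_n)\ne0$.
3. The resulting expansion satisfies $\|\varphi_n\|=d_n$ and $\|u-u_n\|_X\ge1/\sqrt3$ for all $n$, while $\|u\|_X^2=\frac13+\sum_jd_j^2$.

*Proof.* Let $V_0\subset H$ be the space of linear functions, identified isometrically with $\mathbb C^r$ through the gradient. On $V_0$ we have $B_\gamma=I+iQ_\gamma$.

Let $V_1$ be the image of $H^1_0(\Omega)$ in $H$, which is orthogonal to $V_0$. Since $\operatorname{div}(K_\gamma\nabla w)=0$ for $w\in C_c^\infty(\Omega)$, we have $B_\gamma=I$ on $V_1$.

Choose $(h_j)$ orthonormal in $V_1$, and set $u(\gamma)=s\omega+q_1(t)$, where $s\omega\in\mathbb R^r\subset V_0$. Suppose that $e=e_{n-1}=s\omega+q_n(t)$. For $w\in H$, let $x\in\mathbb R^r$ be the real part of its component in $V_0$. Then

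$$\psi=E^*w=s\,x\cdot\omega+\chi(t),\qquad\chi(t)=(q_n(t),w).$$

We have $Q_\gamma\omega=-\omega$, and terms odd in $\omega$ have zero integral. Hence

$$\int_\Gamma\psi B_\gamma e\,d\mu=\frac{1-i}{3r}\,x+\sum_{j\ge n}d_j^2(w,h_j)h_j. \tag{16}$$

We claim that

$$\Big(\int_\Gamma\psi^2Q_\gamma\,d\mu\Big)x=\|\psi\|^2x. \tag{17}$$

The cross term of $\psi^2$ is odd in $\omega$, so it suffices to treat its two square terms separately.

With the weight $s^2(x\cdot\omega)^2$, the mean of $s$ is $3/4$ and the mean of $\omega\omega^Tx$ is $3x/(r+2)$. As $c(3/4)=(r+5)/(r-1)$, the mean of $Q_\gamma x$ is

$$\Big(\frac{r+5}{r-1}\cdot\frac{r-1}{r+2}-\frac3{r+2}\Big)x=x.$$

With the weight $\chi(t)^2$, the two means are $1/2$ and $x/r$. As $c(1/2)=(r+1)/(r-1)$, the mean of $Q_\gamma x$ is

$$\Big(\frac{r+1}{r-1}\cdot\frac{r-1}r-\frac1r\Big)x=x.$$

This proves (17). Consequently, $M$ acts as multiplication by $1+i$ on $\mathbb Cx$, and as the identity on $V_1$. From (16),

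$$g(w)=\|\psi\|^{-2}\Lambda w,\qquad\Lambda w=-\frac{i}{3r}\,x+\sum_{j\ge n}d_j^2(w,h_j)h_j. \tag{18}$$

Thus (3) is exactly the power iteration for the real-linear operator $\Lambda$. The $V_0$ component of $\Lambda w$ has zero real part, so

$$\Lambda^mw=\sum_{j\ge n}d_j^{2m}(w,h_j)h_j\qquad\text{for all }m\ge2.$$

This proves property 2. It also shows that the modes are the vectors $\pm h_j$ with $j\ge n$. The multipliers of $h_j$ are $0$ and $d_l^2/d_j^2$, for $l\ge n$ and $l\ne j$. This proves property 1.

Finally, (4) gives $e_n=s\omega+q_{n+1}(t)$, which completes the induction. Since $\|s\omega\|_X^2=1/3$, property 3 follows. ∎

**Remark 4** The proof uses only the action of $B_\gamma$ on $V_0$ and $V_1$. It therefore also applies in one space dimension, to the Dirichlet system $-u''+iQ_\gamma u=f$ on $(0,\pi)$, supplemented by one uncoupled scalar Poisson equation. There $V_0$ consists of the $\mathbb C^r$-multiples of the sine function, and $V_1$ is the scalar component.

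**Remark 5** Restrict problem (15) to $V_0$ and take $u=s\omega$. By (18), $E^*w^1=0$ whenever $w^1$ is defined, so the safeguarded variant makes no progress at all. Hence the threshold in Proposition 1 cannot be raised above $P=1$ either.

## 6 LIMITATIONS AT SMALL PÉCLET NUMBERS

### 6.1 A Lower Bound for the Number of Modes

The next proof follows the last nonzero coordinate of vectors under a tridiagonal operator. This device is classical in lower bounds for first-order methods; see [9, Section 2.1].

**Theorem 6.1** For every $P\in(0,1/5]$, there is a problem of convective type with Péclet number $P$ such that $\varepsilon_{2m}\le2^{-m}$ for all $m\ge1$, and with the following properties. At each step, the PI algorithm converges to the same attracting mode, up to sign, from every initial vector outside a closed hyperplane. The resulting expansion satisfies

$$\|u-u_n\|_X\ge\frac P{16}\Big(\frac P8\Big)^{\sqrt n}\qquad\forall n\ge1. \tag{19}$$

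*Proof.* **Construction.** Let $(\delta_l)_{l\ge0}$ be the canonical basis of $\ell^2$, let $S\delta_l=\delta_{l+1}$, and put $K=\frac P2(S-S^*)$. The operator $K$ is skew-symmetric and has norm $P$. It exchanges the vectors supported on even indices with those supported on odd indices.

Let $H$ be the orthogonal sum of copies of $\ell^2$, which we call blocks, indexed by $j\ge1$. Let $\Gamma$ consist of the points $(j,\pm)$, each of mass $1/2$. Define $B_{(j,\pm)}$ to be $I\pm K$ on block $j$ and the identity on the other blocks.

All errors will have the form $e(j,\pm)=p_j\pm q_j$, where $p_j$ and $q_j$ lie in block $j$ and have opposite parities. For $e=u$, we take

$$p_j=d_j\delta_0,\qquad q_j=\tfrac P4d_j\delta_1,\qquad d_j\in[2^{-j-1},2^{-j}].$$

Keeping the first $m$ blocks gives $\varepsilon_{2m}\le2^{-m}$.

**The iteration in coordinates.** Write $\psi(j,\pm)=x_j\pm y_j$. For $\psi=E^*w$, we have $x_j=(p_j,w)$ and $y_j=(q_j,w)$. We scale $w$ so that $\sum_j(x_j^2+y_j^2)=1$. Omitting the index $j$, block $j$ of $g(w)$ is

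$$(I+2xyK)^{-1}(xv+y\tilde v),\qquad v=p+Kq,\quad\tilde v=q+Kp.$$

The inverse equals $R(I-2xyK)$, where $R=(I+4x^2y^2K^*K)^{-1}$ preserves parity. Hence the next $\psi$ is a positive multiple of the function with coordinates $(x_jm_j,\,y_j\tilde m_j)$, where

$$m=(p,Rv)-2y^2(p,RK\tilde v),\qquad\tilde m=(q,R\tilde v)-2x^2(q,RKv).$$

These formulas are symmetric under the exchange of $(p,x)$ and $(q,y)$. In each block, we may therefore call $p$ the larger of the two vectors. We shall check that the condition $0<\|q\|\le P\|p\|$ is preserved.

Under this condition, $\|v\|\le1.04\|p\|$ and $\|\tilde v\|\le2P\|p\|$. The number $\lambda=(p,v)$ satisfies $\lambda\ge0.96\|p\|^2$. Since $\|R\|\le1$ and $\|I-R\|\le4y^2P^2$, we obtain

$$|m-\lambda|\le8.16\,P^2y^2\|p\|^2\le\frac{y^2\lambda}2,\qquad|\tilde m|\le4.08\,P^2\|p\|^2\le\frac\lambda4. \tag{20}$$

**Convergence of the inner iteration.** Only finitely many blocks will have been modified at any step, so $\lambda_j\to0$. Suppose that the maximum of $\lambda_j$ is attained at a single index $*$, and that initially $x_*\ne0$.

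By (20), each iteration at least halves $\|(y_j)\|_{\ell^2}/|x_*|$. Thus $(y_j)\to0$ in $\ell^2$, and $m_j/\lambda_j\to1$ uniformly in $j$. Since $\sup_{j\ne*}\lambda_j<\lambda_*$, the sequence $(x_j/x_*)_{j\ne*}$ also tends to zero in $\ell^2$. The sign of $x_*$ is preserved, so the PI algorithm converges to one of the modes $\pm v_*/\|v_*\|$.

At the limit, the derivative of the normalized iteration on $\psi$ is diagonal. Its entries are $\lambda_j/\lambda_*$ for $j\ne*$, and $\tilde m_j/\lambda_*$ for all $j$. The iterations on $\psi$ and on $w$ compose the same two maps in opposite orders, so their derivatives have the same nonzero spectrum. The mode is therefore attracting.

**The deflation step.** The update (4) changes only $p_*$. Omitting the index, it replaces $p$ by

$$\hat p=p-\tau v,\qquad\tau=\lambda/\|v\|^2\ge\tfrac12.$$

As $\tau v$ is the orthogonal projection of $p$ onto $\mathbb Rv$, we have $\|\hat p\|\le\|p-v\|\le P\|q\|$. The new pair, with the larger vector first, is $(q,\hat p)$. Its vectors again have opposite parities.

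Suppose that block $j$ has been selected $\nu$ times. We claim that its larger vector is supported on indices at most $\nu$, that its smaller vector is supported on indices at most $\nu+1$, and that

$$|(q_j,\delta_{\nu+1})|\ge d_j(P/4)^{\nu+1}. \tag{21}$$

This holds for $\nu=0$. It follows by induction from the relation $(\hat p,\delta_{\nu+2})=-\tau\frac P2(q,\delta_{\nu+1})$. In particular, the smaller vector never vanishes.

After $\nu$ selections, $\lambda_j=d_j^2\ell_\nu$, where $\ell_\nu>0$ depends only on $\nu$ and $P$. We choose the $d_j$ successively so that $d_j^2\ell_\nu\ne d_i^2\ell_{\nu'}$ for all $i<j$ and all $\nu,\nu'$. Each choice excludes only countably many values. The maximizing index is then unique at every step, as assumed above.

**The lower bound.** After $n$ steps, one of the first $\lceil\sqrt n\rceil$ blocks has been selected at most $\sqrt n$ times. By (21),

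$$\|e_n\|_X\ge2^{-\sqrt n-2}(P/4)^{\sqrt n+1},$$

which is (19). ∎

For this problem, TN reaches an error $\epsilon$ with $O(\log(1/\epsilon))$ modes. As $\epsilon\to0$, the STN expansion above needs at least $c_P\log^2(1/\epsilon)$ modes, with $c_P>0$.

### 6.2 Problems Without Modes

Theorem 4.1 assumes that stable modes are available. The following counterpart for STN of [5, Example 2.1] shows that no positive bound on $P$ guarantees this.

**Proposition 2** For every $P>0$, there is a problem of convective type with Péclet number $P$ and $\dim H=4$ whose solution is nonzero and has no STN mode.

*Proof.* Let $H=\mathbb C^2$, viewed as a real space, and let $\Gamma$ be the unit circle of $\mathbb R^2$ with the uniform probability measure. Denote by $\omega^\perp$ the rotation of $\omega$ by a right angle, and by $S_\omega$ the symmetric matrix that exchanges $\omega$ and $\omega^\perp$. Put

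$$p=P/2,\qquad B_\omega=I+ip(I+S_\omega),\qquad u(\omega)=\omega.$$

Let $E^*w\ne0$, and scale $w$ so that $x=\operatorname{Re}w$ has unit length. Then $\psi=x\cdot\omega$, $\|\psi\|^2=\frac12$ and $\int\psi^2S_\omega\,d\mu=\frac14S_x$. Hence

$$g(w)=\big(I+ip(I+\tfrac12S_x)\big)^{-1}\big(I+ip(I+S_x)\big)x=\frac{m_+}2(x+x^\perp)+\frac{m_-}2(x-x^\perp),$$

where

$$m_+=\frac{1+2ip}{1+3ip/2},\qquad m_-=\frac1{1+ip/2}.$$

Since $\operatorname{Re}m_+>1>\operatorname{Re}m_-$, the vector $\operatorname{Re}g(w)$ has a nonzero component along $x^\perp$. Thus $g(w)$ is not a real multiple of $w$. ∎

## 7 CONCLUSION

We have determined how far the convergence theorem of [1] extends to the STN method, for a fixed target norm and problems of convective type. When $P<1$, stability of the modes can replace their optimality. At $P=1$, this is no longer true. Arbitrarily close to that value from above, the method can miss almost all of the solution although its inner iterations converge from generic initial vectors and its terms decay geometrically.

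The simplification also has a cost at small $P$. Modes may fail to exist, and the number of modes needed can grow at least like the square of the optimal number.

Three questions remain open. For general forms, the critical value of $\beta/\alpha$ lies between $\sqrt{3/2}$ and $\sqrt2$, and we have not identified it. For exponentially decaying singular values, there is a gap between the upper bound $\exp(-cn^{1/3})$ and the lower bound $\exp(-c'n^{1/2})$. Finally, the examples of Section 5 rely on exact cancellations, and we do not know whether a wrong limit can occur for an open set of data.
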